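# Learning from outcomes by forgetful players: From single matches to round robins

Claude

*Autonomous unpublished manuscript*

## Abstract

Players with bounded memory who best respond to recently used strategies settle down in a minimal curb set. Hurkens, who proved this, also showed that it can fail when the players observe only the outcomes of an extensive form game. We ask whether some other payoff-independent way of forming beliefs from outcomes restores the result. As in his model, every best reply to every admitted belief has positive probability.

The answer depends on how often the same individual is seen. Suppose that individuals keep their strategies, meet in a round robin, and can be identified in the record. Then a simple rule, with a long enough memory, works in every finite extensive form game: believe only in behaviour that has been displayed by two individuals from the younger half of the memory. (If Nature moves, a match must show all paths that have positive probability.) In contrast, for every $r$ there is a two person game tree on which every rule with bounded memory and a fixed schedule of at most $r$ matches per individual fails for some payoffs.

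## 1 Introduction

A curb set (Basu and Weibull (1991)) is a product of strategy sets that contains every best reply to every belief concentrated on it. Hurkens (1994, 1995) gave the minimal curb sets a dynamic foundation. If players remember the strategies of the last $K$ periods and may best respond to any mixture of them, then for large $K$ play ends up in a minimal curb set.

The applications that motivated this result, such as cheap talk, money burning and endogenous timing, are extensive form games. In such games one sees paths of play and not strategies. Hurkens (1994, section 6) therefore also lets players hold any belief over the strategies that are consistent with some recent outcome. His theorem survives in two classes of games without moves of Nature: those in which every player has one information set, and those in which every minimal curb set has one outcome. But it fails in a small game of perfect information, and he remarks that this example seems to leave "no hope" for a general result.

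The example concerns one particular way of drawing inferences. Does the fault lie with the inference or with the information? We consider all rules that turn a bounded record of outcomes into a set of beliefs without reference to the payoffs, and we obtain two results.

First, outcomes are enough if each individual is seen often enough (Theorem 1). Let individuals keep their strategies and meet all their contemporaries, and let the record show who played in which match. Strategies are still hidden at the information sets that nobody reaches, and the direct analogue of Hurkens' rule still fails. But suppose that players believe in a strategy only when it fits the records of *two* individuals from the *younger half* of the memory. Then, for long memories, the ergodic sets correspond one-to-one to the minimal curb sets in every finite extensive form game. Moves of Nature are allowed, provided that a match shows all its possible paths. Neither "two" nor "half" can be relaxed (Proposition 1).

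Second, no inference makes up for seeing each individual too seldom (Theorem 2). For every $r$ there is a two person tree on which every rule with a fixed schedule of at most $r$ matches per individual fails for some payoffs, whatever the length of its memory. The case $r=1$ covers Hurkens' information structure, and so turns his remark into a theorem.

Later work on convergence to curb sets and related sets includes Sanchirico (1996), Young (1998), Kets and Voorneveld (2008), Durieu, Solal and Tercieux (2011) and Aurell and Karreskog (2020). In these models the players observe strategies. Pruzhansky (2003) shows that a game of perfect information has only one minimal curb set. Models in which only outcomes are observed have mostly been concerned with self-confirming equilibrium and with backward and forward induction; see Fudenberg and Levine (1993), Nöldeke and Samuelson (1993) and Clark, Fudenberg and He (2022). We take the idea of observing the outcomes of a round robin from Nöldeke and Samuelson. For learning minimal curb sets from outcomes, we know of no earlier result that goes beyond Hurkens' two classes.

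Section 2 fixes notation and section 3 presents the model. The positive result is proved in section 4 and the negative one in section 5. Section 6 treats random matching, dependent beliefs and careful players. Section 7 lists what remains open.

## 2 Preliminaries

A *tree* is a finite extensive form with players $1,\dots,n$, where $n\ge2$. It may include moves of Nature, each with positive probability. A *game* is a tree together with payoffs. Let $S_i$ be the set of pure strategies of player $i$. We identify strategies that differ only at information sets which they themselves preclude. Put $S=\prod_i S_i$ and $M=\max_i|S_i|$.

The *outcome* $o(s)$ of a profile $s$ is the set of paths that have positive probability under $s$. Without moves of Nature this is a single path. The outcome determines the expected payoffs. A strategy $s_i$ is *consistent* with an outcome $z$ if it takes all of player $i$'s actions along the paths in $z$. We will use the familiar property that

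$$o(s)=z \quad\Longleftrightarrow\quad s_i \text{ is consistent with } z \text{ for every } i. \tag{2.1}$$

Indeed, if the right side holds, then all paths in $z$ occur under $s$, and their probabilities add up to one.

Let $\Sigma_{-i}=\prod_{j\ne i}\Delta(S_j)$ be the set of player $i$'s beliefs. For $B\subset\Sigma_{-i}$, let $\mathrm{BR}_i(B)$ be the set of pure strategies that are best replies to some belief in $B$. For a non-empty product set $F\subset S$, write $\mathrm{BR}(F)=\prod_i\mathrm{BR}_i(\prod_{j\neq i}\Delta(F_j))$. The *span* of a set of profiles is the smallest product set containing it.

**Definition 1.** *A non-empty product set $C\subset S$ is a curb set if $\mathrm{BR}(C)\subset C$. It is minimal if it contains no other curb set. The strategies and outcomes of minimal curb sets are called curb strategies and curb outcomes.*

If $C$ is a curb set, then so is $\mathrm{BR}(C)$. Hence $\mathrm{BR}(C)=C$ when $C$ is minimal. A non-empty intersection of curb sets is a curb set, so distinct minimal curb sets are disjoint.

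The following two games of perfect information will be used in section 4.

**Example A.** This game is modelled on Hurkens' (1994) counterexample. Player 1 chooses $U$, $D$ or the outside option $O$. Player 2 answers $U$ with $a$ or $b$, and he answers $D$ with $c$, $d$ or $e$.

| | $ac$ | $ad$ | $ae$ | $bc$ | $bd$ | $be$ |
|---|---|---|---|---|---|---|
| $U$ | 4,1 | 4,1 | 4,1 | 0,0 | 0,0 | 0,0 |
| $D$ | 3,1 | 0,0 | 5,0 | 3,1 | 0,0 | 5,0 |
| $O$ | 1,0 | 1,0 | 1,0 | 1,0 | 1,0 | 1,0 |

Figure 1.

Every curb set contains $ac$, hence $U$, hence $ad$ and $ae$, hence $D$, and hence $bc$. The set $\{U,D\}\times\{ac,ad,ae,bc\}$ is a curb set, since $\frac12U+\frac12D$ beats $O$ against each of these four columns. It is therefore the only minimal curb set.

**Example B.** Player 2 either takes an outside option $O$ or lets player 1 move. Player 1 then quits ($Q$) or continues. If he continues, player 2 chooses $x$ or $y$, and player 1 answers with $g$ or $b$. His answer to $x$ is written first.

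| | $O$ | $x$ | $y$ |
|---|---|---|---|
| $Q$ | 0,1 | 2,2 | 2,2 |
| $gg$ | 0,1 | 3,2 | 1,3 |
| $gb$ | 0,1 | 3,2 | 0,0 |
| $bg$ | 0,1 | 0,0 | 1,3 |
| $bb$ | 0,1 | 0,0 | 0,0 |

Figure 2.

The set $\{Q,gg,gb\}\times\{x,y\}$ is a curb set. All its strategies are reached from any column by taking successive best replies, so it is the only minimal curb set.

For states of a finite Markov chain, write $h\rightsquigarrow\hat h$ if $\hat h$ can be reached from $h$ with positive probability. An *ergodic set* is a minimal non-empty set of states that cannot be left. With probability one the chain enters an ergodic set and then visits each of its states infinitely often (Kemeny and Snell (1976)).

## 3 The learning process

In each period $t$ one individual is born into each role $i$. We call him $(i,t)$. He chooses a strategy $s_i^t$ and uses it in all his matches. The last $K$ generations are remembered, so the state at the start of period $t$ is the history $h^t=(s^{t-K},\dots,s^{t-1})\in S^K$.

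A *schedule* is a non-empty set $\mathcal A\subset\{0,\dots,K-1\}^n$ of vectors with at least one zero coordinate. In period $t$, for each $a\in\mathcal A$, the individuals $(1,t-a_1),\dots,(n,t-a_n)$ play a match. Thus $|\mathcal A|$ is both the number of matches per period and the number of matches per individual. The *round robin* is the schedule that contains all such vectors. Under it, any $n$ remembered individuals in different roles have met.

The *record* of a history lists the ages of the participants and the outcome of each scheduled match among remembered individuals. This is all that a newborn sees. A *belief rule* assigns to each history $h$ non-empty sets $\mathcal B_i(h)\subset\Sigma_{-i}$ that depend on $h$ only through its record.

A *procedure* consists of a memory $K$, a schedule and a belief rule. It may be tailored to the tree, but it does not depend on the payoffs.

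**Definition 2.** *Given a procedure and payoffs, $\mathcal P$ is the set of transition matrices on $S^K$ such that $P(h,\hat h)>0$ exactly when $\hat h$ arises from $h$ by dropping the oldest profile and appending a profile $s$ with $s_i\in\mathrm{BR}_i(\mathcal B_i(h))$ for all $i$.*

Hurkens' learning from outcomes is the procedure with $\mathcal A=\{(0,\dots,0)\}$ that admits all beliefs over strategies consistent with some recorded outcome.

We now describe our procedure. Use the round robin. Say that $s_i$ *fits* a remembered individual $(i,\tau)$ at time $t$ if it is consistent with the outcomes of all his matches in the record of $h^t$. By (2.1), this means that $s_i$ would have produced the same outcome in each of these matches. Fix $k$ with $M<k\le K$, and call the $k$ most recent generations *young*.

**Definition 3.** *A strategy of player $i$ is confirmed at $h$ if it fits at least two young individuals in role $i$. Let $\mathrm{conf}_i(h)$ be the set of these strategies, and let $\mathrm{conf}(h)=\prod_i\mathrm{conf}_i(h)$. The confirmation rule is*
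$$\mathcal B_i(h)=\prod_{j\ne i}\Delta(\mathrm{conf}_j(h)).$$

The confirmed strategies can be computed from the record and the tree. A strategy that two young individuals actually use is confirmed, so $k>M$ ensures that $\mathrm{conf}_i(h)$ is non-empty. The profiles that can follow $h$ are those in $\mathrm{BR}(\mathrm{conf}(h))$.

## 4 Ergodic sets

Put $\underline k=3M+2\sum_i|S_i|$. This number depends only on the tree.

**Theorem 1.** *Consider any game, played in a round robin under the confirmation rule with $k\ge\underline k$ and $K\ge2k-2$. For every $P\in\mathcal P$:*

*(i) Every ergodic set is contained in $C^K$ for some minimal curb set $C$.*

*(ii) For every minimal curb set $C$, exactly one ergodic set is contained in $C^K$. Every profile of $C$ occurs in some history of this ergodic set.*

**Corollary 1.** *Under these assumptions, from any initial history and with probability one, the profiles that are chosen infinitely often form a minimal curb set.*

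The difficulty is that a player who fills the gaps in a record may invent a strategy outside the curb set. In Example A, if all remembered generations play $(U,bc)$, then $bd$ is confirmed and the next player 1 may choose $O$. So $C^K$ can be left, which is not so when strategies are observed. We have to show that the process does not itself keep producing such misleading histories.

Filling the gaps in an individual's record is harmless if he himself did not expect those information sets to be reached. For then every way of filling them is another best reply to his belief. We cannot see his belief. But if somebody before him behaved in the same way, then he could read in that person's record how the opponents would react, and he expected only outcomes that were already known. The older half of the memory ensures that these opponents have not yet been forgotten. The next lemma makes this precise.

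**Lemma 1.** *Let $K\ge2k-2$, and let $(s^\tau)_{\tau<t}$ be any sequence of profiles. For every $s_i\in\mathrm{conf}_i(h^t)$ there is a period $\tau$ with $t-k<\tau<t$ such that*
$$o(s_i,x)=o(s_i^\tau,x)\qquad\text{for all }x\in\prod_{j\ne i}\mathrm{conf}_j(h^\tau).$$

**Proof.** At time $t$, the strategy $s_i$ fits two individuals $(i,\tau')$ and $(i,\tau)$ with $t-k\le\tau'<\tau<t$. Let $x\in\prod_{j\ne i}\mathrm{conf}_j(h^\tau)$. At time $\tau$, each $x_j$ fits two individuals who are young at that time. Let $(j,t_j)$ be the younger of the two. Then
$$\tau>t_j\ge\tau-k+1\ge t-2k+2\ge t-K.$$
Put $y=(s_j^{t_j})_{j\ne i}$ and $z=o(s_i^{\tau'},y)$.

The match between $(i,\tau')$ and the individuals $(j,t_j)$ is in the record of $h^\tau$. Hence every $x_j$ is consistent with $z$.

By the displayed inequality, this match is also in the record of $h^t$. So is the match between $(i,\tau)$ and the same opponents. Since $s_i$ fits both $(i,\tau')$ and $(i,\tau)$,
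$$o(s_i^\tau,y)=o(s_i,y)=o(s_i^{\tau'},y)=z.$$
Thus $s_i$ and $s_i^\tau$ are consistent with $z$ as well. By (2.1), $o(s_i,x)=z=o(s_i^\tau,x)$. □

**Proof of Theorem 1.** For each minimal curb set $C$, fix profiles $b^1,\dots,b^M$ whose span is $C$. Consider the sequence $\beta_C=(b^1,b^1,\dots,b^M,b^M)$. Let $h_C$ consist of the last $K$ entries of a long repetition of $\beta_C$. In such a repetition, any $2M$ consecutive generations use every strategy of $C$ at least twice.

*Step 1. For every history $h$ there is a minimal curb set $C$ with $h\rightsquigarrow h_C$.*

We follow the path in the proof of Hurkens' (1994) Theorem 2, playing each profile twice. First let $M+1$ periods pass. In each role some strategy has then been chosen twice. Select one such strategy for each role, and let $F$ consist of the resulting profile.

As long as $F$ is not a curb set, take $f\in\mathrm{BR}(F)\setminus F$, let the next two generations choose $f$, and replace $F$ by the span of $F\cup\{f\}$. After at most $\sum_i(|S_i|-1)$ rounds, $F$ is a curb set. Let $C\subset F$ be a minimal curb set. Then $C=\mathrm{BR}(C)\subset\mathrm{BR}(F)$, and we let the next $2M$ generations follow $\beta_C$.

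All this takes at most $k$ periods. So the current set $F$ is confirmed throughout, and each transition has positive probability. From now on $\beta_C$ can be repeated, because the last $2M$ generations keep $C$ confirmed. This leads to $h_C$.

*Step 2. If $h_C\rightsquigarrow h$, then $h\in C^K$.*

Take a path of positive probability with $h^1=h_C$. Extend it to all $t\le0$ by repeating $\beta_C$ backwards. Call period $t$ *good* if each $s_i^t$ is a best reply to a belief concentrated on $\prod_{j\ne i}(C_j\cap\mathrm{conf}_j(h^t))$. In a good period $s^t\in C$. Every $t\le0$ is good, since then $C\subset\mathrm{conf}(h^t)$ and $s^t\in C=\mathrm{BR}(C)$.

Let $t\ge1$ and suppose that all earlier periods are good. Take $s_i\in\mathrm{conf}_i(h^t)$, and let $\tau$ be as in Lemma 1. Since $\tau$ is good, $s_i^\tau$ is a best reply to a belief $\mu$ concentrated on $\prod_{j\ne i}(C_j\cap\mathrm{conf}_j(h^\tau))$. By the lemma, $s_i$ earns the same payoff against $\mu$. So $s_i$ is also a best reply to $\mu$, and therefore $s_i\in C_i$. Hence $\mathrm{conf}(h^t)\subset C$, and period $t$ is good. By induction all periods are good.

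*Step 3.* Let $Z_C=\{h\mid h_C\rightsquigarrow h\}$. By Step 1, every ergodic set contains some $h_C$, and therefore equals $Z_C$. By Step 2, $Z_C\subset C^K$. This proves (i).

Conversely, each $Z_C$ contains an ergodic set $Z_{C'}$. Distinct minimal curb sets are disjoint, so $C'=C$, and $Z_C$ is the only ergodic set in $C^K$. Finally, every profile in $C=\mathrm{BR}(C)$ can follow $h_C$. This proves (ii). □

Both features of the rule are needed, and the bound $K\ge2k-2$ is exact.

**Proposition 1.** *Let $K\ge k\ge\underline k$ and use the round robin. In each of the following cases, a non-curb strategy is chosen infinitely often with probability one.*

*(i) The game is Example A and the confirmation rule is used with $K\le2k-3$.*

*(ii) The game is Example B and "two" is replaced by "one" in Definition 3.*

**Proof.** Step 1 used only that a strategy is confirmed whenever two young individuals have chosen it. So it applies in both cases. Each game has only one minimal curb set $C$, and hence $Z_C$ is the only ergodic set. It suffices to lead play from $h^1=h_C$ to the choice of $O$.

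(i) Let generations 1 and 2 choose $(D,ac)$. Let the later generations choose $(U,ac)$, except that generations $k$ and $k+1$ choose $(U,bc)$. This is possible because $ac$ stays confirmed, and $D$ stays confirmed up to and including period $k+1$. In period $2k$ the oldest remembered generation is $2k-K\ge3$, so every remembered player 1 uses $U$. Generations $k$ and $k+1$ are still young. Hence $bd$ is confirmed, and player 1 may choose $O$.

(ii) Let $K$ generations choose $(Q,y)$. Then $x$ fits every player 2, so the next generation may choose $(gb,y)$. This player 1 meets only $y$, so $bb$ fits him. The next player 2 may best respond to $bb$ by choosing $O$. □

For $k=K$, the rule in (ii) is the direct analogue of Hurkens' rule. So the round robin alone does not repair his process.

## 5 Few matches

The round robin of Theorem 1 grows with the tree. No fixed number of matches can replace it.

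**Theorem 2.** *For every $r\ge1$ there is a two person tree with perfect recall, no moves of Nature and $2r+4$ information sets, for which the following holds.*

*(i) For every procedure with $|\mathcal A|\le r$ there are payoffs and an initial history such that, for every $P\in\mathcal P$, non-curb outcomes occur infinitely often with probability one.*

*(ii) There are two fixed payoff assignments such that one of them serves in (i) whenever every set $\mathcal B_2(h)$ has the form $\Delta(F)$ with $F\subset S_1$.*

Part (i) puts no restriction on the belief rule or on the length of the memory. Part (ii) concerns rules that, like Hurkens' rule and ours, admit all mixtures of some set of strategies. For these rules the same pair of games defeats every memory length.

In our construction, player 1 needs to know whether a rational opponent would ever take a certain action at all of $r+1$ information sets. We build two games in which the answers differ, although in both games the opponent may take this action at any $r$ of them. The argument is in the spirit of Hart and Mas-Colell (2006), who also obtain impossibility results from games that a player cannot tell apart.

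*The tree.* Let $m=r+1$. Player 1 chooses $x=(b,l,e)$ from
$$X=\{0,1\}\times\{1,\dots,m\}\times\{0,1\}.$$
The $2m$ strategies with first coordinate $b$ form the *block* $X^b$. Without seeing $x$, player 2 chooses $c^0$, $c^1$ or one of the actions $d_y$ with $y\in X$. If he chooses $c^b$ and $x\in X^b$, he is told $l$ but not $e$, and he chooses 0 or 1. In all other cases the game ends at once.

Player 2's strategies are thus the $d_y$ and the pairs $(c^b,f)$ with $f\in\{0,1\}^m$. Write $\mathbf 1=(1,\dots,1)$, and put
$$Y(d_y)=\{y\},\qquad Y(c^b,f)=X^b.$$

*Payoffs of player 1.* Let $\sigma$ permute each block in a single cycle. The strategy $x=(b,l,e)$ earns

- $1$ against $d_y$ if $x=\sigma(y)$, and $0$ against every other $d_y$ with $y\in X^b$;
- $1-f_l$ against $(c^b,f)$;
- $1/(4m)$ against all remaining strategies.

*Payoffs of player 2.* These depend on weights $w\in(0,\infty)^X$ and on a number $\delta\in(0,1)$, both to be chosen later. Put $\eta=\delta/(m+1)$ and $\phi(j)=1/(2m-j\eta)$. The function $\phi$ is increasing on $[0,m+1]$. Choose $\varepsilon>0$ with
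$$\phi(m-\tfrac12)+\varepsilon<\phi(m),\qquad \phi(m+\tfrac12)+\varepsilon<\phi(m+1).$$
We define two games, $G^0$ and $G^1$. In $G^g$, put $\alpha_g=\phi(m-\frac12)$ and $\alpha_{1-g}=\phi(m+\frac12)$. Against $x=(b,l,e)$,

- $d_x$ earns $w_x$;
- $(c^b,f)$ earns $w_x(\alpha_b+\varepsilon(1-\eta)f_l)$ if $e=1$, and $w_x(\alpha_b-\varepsilon f_l)$ if $e=0$;
- all remaining strategies earn $0$.

All these payoffs depend only on the path of play. For a belief $\mu\in\Delta(X)$, put $v=w\mu$. Here and below, products and quotients of vectors are taken coordinatewise. Against $\mu$, the strategy $d_x$ earns $v_x$, and $(c^b,f)$ earns
$$\alpha_bV_b+\varepsilon\sum_{l=1}^m f_l\big((1-\eta)v_{(b,l,1)}-v_{(b,l,0)}\big),\qquad\text{where } V_b=\sum_{x\in X^b}v_x. \tag{5.1}$$
For any non-zero $v\ge0$, call a strategy *optimal at $v$* if it maximizes these expressions. Optimality is not affected by multiplying $v$ by a positive number.

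**Lemma 2.** *In $G^g$ the following holds.*

*(a) If $s_2$ is optimal at $v$, then $s_2\ne(c^g,\mathbf 1)$, and $v_x>(1-\delta)\max_y v_y$ for all $x\in Y(s_2)$.*

*(b) For every $s_2\ne(c^g,\mathbf 1)$ there is a vector $q\in[1-\delta,1]^X$ such that $s_2$ is the only optimal strategy at every $v$ with $v=q$ on $Y(s_2)$ and $0\le v\le q$ elsewhere.*

**Proof.** (a) Normalize $\max_y v_y=1$. An optimal strategy then earns at least 1. If $d_x$ is optimal, then $v_x=1$.

If $(c^b,f)$ is optimal, then (5.1) gives $(\alpha_b+\varepsilon)V_b\ge1$. Hence $V_b>1/\phi(m+1)=2m-\delta$. Each of the $2m$ terms of $V_b$ is at most 1, so each exceeds $1-\delta$.

Suppose that $(c^g,\mathbf 1)$ is optimal. The same inequality now gives $V_g>1/\phi(m)=2m-m\eta$. But changing $f_l$ to 0 is not profitable, so $v_{(g,l,0)}\le1-\eta$ for every $l$. Then $V_g\le2m-m\eta$, a contradiction.

(b) Put $q=1-\delta$ outside $Y(s_2)$. For $s_2=d_x$, put $q_x=1$. Then (a) rules out every other strategy.

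For $s_2=(c^b,f)$, put
$$q_{(b,l,1)}=1,\qquad q_{(b,l,0)}=1-f_l\,\eta\big(1+\tfrac1{4m}\big).$$
Let $v$ be as in the statement, and write $|f|=\sum_lf_l$. Then $V_b>2m-(|f|+\frac12)\eta$. Since $s_2\ne(c^g,\mathbf 1)$, we also have $\alpha_b\ge\phi(|f|+\frac12)$. Therefore $\alpha_bV_b>1$.

The $l$-th bracket in (5.1) is positive if $f_l=1$ and negative if $f_l=0$. So $s_2$ earns more than any other strategy $(c^b,f')$. It also earns more than 1, and hence more than any $d_x$. Strategies that begin with $c^{1-b}$ are ruled out by (a). □

Taking $v=0$ outside $Y(s_2)$ in (b), we see that in $G^g$, for every non-empty $F\subset X$,
$$\mathrm{BR}_2(\Delta(F))=\{s_2\ne(c^g,\mathbf 1)\mid Y(s_2)\subset F\}. \tag{5.2}$$

**Lemma 3.** *The game $G^g$ has exactly one minimal curb set, and player 1's strategies in it are those of $X^g$.*

**Proof.** Let $C=X^g\times\mathrm{BR}_2(\Delta(X^g))$. By (5.2), $C_2$ consists of the $d_y$ with $y\in X^g$ and the $(c^g,f)$ with $f\ne\mathbf 1$. Against each of these, the uniform mixture on $X^g$ earns at least $1/(2m)$, whereas every strategy in $X^{1-g}$ earns $1/(4m)$. So $C$ is a curb set.

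A curb set that contains $x\in X^b$ contains $d_x$, hence $\sigma(x)$, and hence all of $X^b$. If $b\ne g$, it then contains $(c^b,\mathbf 1)$ by (5.2). The best replies to this strategy are the elements of $X^g$. So every curb set contains $C$. □

By (5.2), the two games have almost the same best replies to each set $\Delta(F)$. For suitable weights, this is true of any finitely many sets of beliefs.

**Lemma 4.** *Let $\mathcal F$ be a finite family of non-empty subsets of $\Delta(X)$. One can choose $w$ and $\delta$, and for each $B\in\mathcal F$ a family $\mathcal Y(B)$ of subsets of $X$, such that in both games $G^g$*
$$\mathrm{BR}_2(B)=\{s_2\ne(c^g,\mathbf 1)\mid Y(s_2)\in\mathcal Y(B)\}. \tag{5.3}$$

**Proof.** For $B\in\mathcal F$ and non-empty $Y\subset X$, consider the weights $w'$ such that, for some $\mu\in B$, the vector $w'\mu$ attains its maximum at every point of $Y$. Let $W(B,Y)$ be the closure of this set of weights in $(0,\infty)^X$.

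The boundary of a closed set is nowhere dense, and there are finitely many sets $W(B,Y)$. So we can choose $w$ outside all their boundaries. For small $\delta$, the compact set
$$\{w/q\mid q\in[1-\delta,1]^X\}$$
then lies either inside or outside each $W(B,Y)$. Fix such a $\delta$, and let $\mathcal Y(B)$ consist of the sets $Y$ for which it lies inside.

Suppose that $s_2$ is a best reply to $\mu\in B$, and let $v=w\mu$. Put $q_x=v_x/\max_y v_y$ on $Y(s_2)$ and $q_x=1$ elsewhere. By Lemma 2(a), $s_2\ne(c^g,\mathbf 1)$ and $q\in[1-\delta,1]^X$. The vector $(w/q)\mu$ is maximal at every point of $Y(s_2)$. Hence $Y(s_2)\in\mathcal Y(B)$.

Conversely, let $s_2\ne(c^g,\mathbf 1)$ and $Y(s_2)\in\mathcal Y(B)$. Take $q$ from Lemma 2(b). Since $w/q\in W(B,Y(s_2))$, there are positive vectors $q^\nu\to q$ and beliefs $\mu^\nu\in B$ such that $(w/q^\nu)\mu^\nu$ is maximal at every point of $Y(s_2)$. Let $v^\nu$ be $w\mu^\nu$ divided by this maximum. Then $v^\nu=q^\nu$ on $Y(s_2)$, and $0\le v^\nu\le q^\nu$ elsewhere. By Lemma 2(b), a subsequence of $(v^\nu)$ converges to a vector at which $s_2$ is the only optimal strategy. By continuity, $s_2$ is a best reply to some $\mu^\nu$. □

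**Proof of Theorem 2.** There are finitely many histories, and hence finitely many sets $\mathcal B_2(h)$. For (i), choose $w$ and $\delta$ by Lemma 4, so that all these sets satisfy (5.3). For (ii), any fixed $w$ and $\delta$ have this property, by (5.2). The rest of the proof is the same for both parts.

An outcome reveals player 1's strategy, and every individual plays at least one match. So it suffices to show that, in one of the two games, player 1 chooses non-curb strategies infinitely often.

Let $Z$ be an ergodic set of the process for $G^0$. If a strategy from $X^1$ occurs in some history of $Z$, we are done by Lemma 3. So assume that player 1 uses only $X^0$ in $Z$. Start the process for $G^1$ at a history $h\in Z$, and let $s^1,\dots,s^T$ be any sequence of profiles that has positive probability.

We modify this sequence. Suppose that $s_2^t=(c^0,\mathbf 1)$, where $1\le t\le T$. Individual $(2,t)$ has at most $r<m$ scheduled opponents. So there is an index $l$ such that none of his opponents born up to period $T$ uses $(0,l,0)$ or $(0,l,1)$. Change the $l$-th coordinate of his strategy to 0. Do this for every such $t$. No recorded outcome changes, and therefore no set of beliefs changes.

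The modified sequence has positive probability in $G^0$, starting from $h$. For player 1 this holds because his payoffs are the same in both games. For player 2 it follows from (5.3): the sets $Y(s_2^t)$ are unchanged, and $(c^0,\mathbf 1)$ is no longer chosen.

Since $Z$ cannot be left in $G^0$, all of $s_1^1,\dots,s_1^T$ lie in $X^0$. These strategies were not modified. Hence, in $G^1$ and starting from $h$, player 1 stays in $X^0$ forever. By Lemma 3 he never chooses a curb strategy. □

## 6 Variations

### 6.1 Other ways of matching

Many matches of the round robin are superfluous. Suppose that an organizer keeps track of the actions that each individual has displayed. Whenever these actions already determine the outcome of a match, he enters it in the record without having it played. The records, and hence Theorem 1, are unaffected. Each match that is played shows some individual at an information set where he had not been seen before. So if the players have $I$ information sets in total, at most $(T+K)I$ matches are played in $T$ periods. The long-run average is at most $I$ per period, whatever the memory.

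Matches may also be random. Suppose that each newborn sees $R$ matches, drawn independently and uniformly among the remembered individuals, and that each match shows a single path. Let a strategy fit an individual if it is consistent with all the paths on which he is seen. Let the choice probabilities, given the confirmed sets, be independent of $R$.

As $R\to\infty$, the probability that all paths of all possible matches are seen tends to one. The transition matrices therefore converge to some $P\in\mathcal P$. Every limit of their stationary distributions is stationary for $P$. For $k$ and $K$ as in Theorem 1, the stationary probability of non-curb play thus tends to zero.

### 6.2 Dependent beliefs

Suppose that players may hold any belief in $\Delta(\prod_{j\ne i}\mathrm{conf}_j(h))$. The minimal product sets that are closed under best replies to dependent beliefs are the primitive formations (Harsanyi and Selten (1988); Hurkens (1994, section 5.3)). They too are disjoint and equal to their sets of best replies. Lemma 1 does not involve beliefs, and the proof of Theorem 1 does not use independence. So the theorem holds with primitive formations in place of minimal curb sets.

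### 6.3 Careful players

Hurkens (1994, sections 5.2 and 5.3) obtains four more concepts by letting the players use only undominated, or only semi-robust, best replies to independent or dependent beliefs. He notes that his process for learning from outcomes does not lead to the refined sets. No other procedure does so in all games. The reason is the one behind self-confirming equilibrium (Fudenberg and Levine (1993)).

Let player 1 stay out and earn 1, or enter. After entry he earns 2 if player 2 yields and 0 if player 2 fights. If player 2 strictly prefers fighting, the only minimal set under each of the four concepts is $\{(\text{out},\text{fight})\}$. A procedure that leads there must make player 1 stay out for sure whenever the record shows no entry. But it then does the same when player 2 strictly prefers yielding, and in that game the only minimal set is $\{(\text{enter},\text{yield})\}$.

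Of Hurkens' six concepts, therefore, exactly two can be learned from outcomes on every tree by procedures of our kind: minimal curb sets and primitive formations.

## 7 Concluding remarks

A curb set restricts the combinations of actions that one individual may take at different information sets. Theorem 2 shows that these combinations cannot in general be pieced together from brief observations of many individuals. Theorem 1 shows that complete strategies need not be seen either. It is enough to see an individual at the information sets that he expected to reach, and a repeated record is evidence that one has done so.

Two questions remain. The first concerns the least number of matches in a fixed schedule that suffices for a given tree. Our worst-case lower bound is linear in the number of information sets. For two players our upper bound $2K-1$ is linear in the number of strategies, which may be exponentially larger. The second concerns beliefs that depend on a player's own payoffs. Such beliefs could convey information about these payoffs to the others, and Theorem 2 does not cover them.
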